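# Oracle Efficient Online Swap Multicalibration Beyond $T^{-2/3}$: A Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garg, Jung, Reingold and Roth reduced online swap multicalibration and swap omniprediction to online regression. Later work improved their rates to $\tilde O(T^{-2/3})$ for $L_2$-swap-multicalibration and $\tilde O(T^{-1/3})$ for swap omniprediction. Among classes with a low-regret oracle, we determine exactly which ones admit polynomially faster rates. They are the classes whose context space has finite box-counting dimension in the metric induced by the class.

In dimension $d$ we give an oracle efficient forecaster with rates $\tilde O(T^{-2/3-\varepsilon_d})$ and $\tilde O(T^{-1/3-\varepsilon_d/2})$, where $\varepsilon_d>0$ is explicit and $\varepsilon_d=(2/9-o(1))/d$. For linear functions it runs in polynomial time. The constant $2/9$ is optimal in the worst case over classes of dimension $d$. For every class of infinite dimension, no forecaster improves either exponent.

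## 1 Introduction

**Omniprediction.** A single stream of forecasts may serve many decision makers with different losses. It is an omnipredictor [GKRSW22] if each of them, by best responding to the forecasts, competes with a benchmark class $\mathcal F$. In the swap version [GKR23], both the loss and the benchmark may change with the value of the forecast. Garg et al. [GJRR24] obtained this guarantee online, for convex Lipschitz losses, by a reduction to online regression over $\mathcal F$. For linear functions their rate is $\tilde O(T^{-1/8})$.

**Multicalibration.** Their reduction passes through the swap form of multicalibration [HKRR18]: on each level set of the forecasts, the residuals should be nearly uncorrelated with every $f\in\mathcal F$. Their $L_2$ error for linear functions is $\tilde O(T^{-1/4})$. Luo, Senapati and Sharan [LSS25] improved this to $\tilde O(T^{-2/3})$, which gives swap omniprediction at rate $\tilde O(T^{-1/3})$. Hu et al. [HLSS25] obtained the same multicalibration rate for every class having an online agnostic learner with regret $\tilde O(\sqrt n)$.

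To our knowledge these are the best published rates. Collina et al. [CLNR26] proved a matching lower bound for certain classes that grow with $T$. This leaves open what happens for a given, fixed class, such as the linear functions on $\mathbb R^d$.

### 1.1 Our Results and Techniques

**Faster Oracle Efficient Multicalibration and Omniprediction.** Measure the distance between contexts by $\sup_{f\in\mathcal F}|f(x)-f(x')|$. Say that $\mathcal F$ has dimension $d$ if every $\eta$-separated set of contexts has $O(\eta^{-d})$ points. This holds for any uniformly Lipschitz class on a bounded subset of $\mathbb R^d$, however many parameters the class has.

**Theorem 1.1** (Informal, see Corollaries 3.1 and 4.1). *Suppose $\mathcal F$ has dimension $d$. Given an online regression oracle with polylogarithmic regret, and access to distances between contexts, an efficient forecaster achieves $L_2$-swap-multicalibration error $\tilde O(T^{-2/3-\varepsilon_d})$ and swap omniprediction regret $\tilde O(T^{-1/3-\varepsilon_d/2})$ against any adaptive adversary. Here*
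$$\varepsilon_d\ge\frac1{6d+387},\qquad \varepsilon_d=\frac2{9d}-O\Big(\frac{\log d}{d^2}\Big)\quad\text{as }d\to\infty .$$

**Theorem 1.2** (Informal, see Corollaries 3.1 and 4.1). *For bounded linear functions on the unit ball of $\mathbb R^d$, these rates are achieved in polynomial time, with constants independent of $d$.*

The exponent $2/3$ comes from balancing two errors. With $m$ forecast values, label noise costs $m/T$ and rounding costs $1/m^2$. We reduce the second term. We record each rounding error as a debt and cancel it later, on a round with a nearby context.

**A Characterization and a Matching Lower Bound.** The dimension assumption is necessary for each individual class.

**Theorem 1.3** (Informal, see Theorem 5.1). *Let $\mathcal F$ have a regression oracle with polylogarithmic regret. The rate $T^{-2/3}$ for $L_2$-swap-multicalibration can be improved by a polynomial factor if and only if $\mathcal F$ has finite dimension. The same holds for the rate $T^{-1/3}$ for $L_1$-swap-multicalibration and for swap omniprediction.*

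For example, no infinite Boolean class admits an improvement, even the class of singletons. To prove necessity, we identify two configurations of contexts that defeat every forecaster, and show that every infinite-dimensional class contains one of them.

**Theorem 1.4** (Informal, see Theorem 5.2). *Over classes of dimension $d$ with logarithmic regression regret, the minimax exponent is $\frac23+\frac{2+o(1)}{9d}$ for $L_2$-swap-multicalibration. It is $\frac13+\frac{1+o(1)}{9d}$ for $L_1$-swap-multicalibration and for swap omniprediction.*

### 1.2 Additional Related Work

Without contexts, Dagan et al. [DDF+25] beat the rate $T^{-1/3}$ for $L_1$ calibration, using a variant of the sign preservation game of [QV21]. Dai and Fishelson [DF26] made the exponent explicit, and subsequent preprints sharpen the picture ([Che26]; see also arXiv:2612.26869 and arXiv:2612.31356). We make no new claim about context-free calibration.

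Placing and removing bias on a dyadic grid is the idea of [DDF+25]. Our Lemma 3.2 is a variant of their labeling strategy and of the two-phase strategy of [DF26]. We prove it in full because the constant $2/9$ requires a regime in which the board size has almost no effect.

Zhang [Zha26] made the forecaster of [DDF+25] efficient by feeding it surrogate means. We do likewise, choosing the means by defensive forecasting [VTS05] against one learner per level set, as in [HLSS25]. Okoroafor [Oko26] uses a similar variance-corrected potential. He also shows that cumulative contextual swap regret for the squared loss can be $\Omega(T^{1/3})$ for three hypotheses. So the route of [GJRR24], which bounds that regret, cannot give Theorem 1.1. Faster rates are known for non-swap omniprediction [OKK25].

Our two hard configurations use the argument of [CLNR26] that a forecaster must pay either for dishonesty or for noise. To find them inside an arbitrary class, we borrow the projection argument of Kaufman [Kau68] and the sampling argument of Dudley [Dud78].

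## 2 Preliminaries

### 2.1 Notation

Let $\mathcal F$ be a class of functions $\mathcal X\to[-1,1]$.

**Assumption 2.1.** $\mathcal F$ contains the constant $1$ and is closed under negation.

We identify a context $x$ with the vector $(f(x))_{f\in\mathcal F}$ and write
$$\Big\|\sum_tc_tx_t\Big\|=\sup_{f\in\mathcal F}\Big|\sum_tc_tf(x_t)\Big|.$$
A *test* is a finite combination $g=\sum_j\alpha_jf_j$ with $f_j\in\mathcal F$ and $\sum_j|\alpha_j|\le1$. Every test satisfies $|\sum_tc_tg(x_t)|\le\|\sum_tc_tx_t\|$.

**Definition 2.1** (Dimension). Let $N(\eta)$ be the supremum of the sizes of sets of contexts with pairwise distances $\|x-x'\|>\eta$. The class has *dimension $d$ with constant $A\ge1$* if
$$N(\eta)\le(A/\eta)^d\qquad\text{for all }0<\eta\le A.\tag{1}$$
It has *finite dimension* if (1) holds for some $A$ and $d$.

For $\mathcal X$ inside a Euclidean unit ball, let $\mathcal F_{\rm lin}=\{x\mapsto\langle v,x\rangle+v_0:\|v\|_2+|v_0|\le1\}$. Its metric is the Euclidean one. In $\mathbb R^d$ it satisfies (1) with $A=4$, by the volume bound.

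### 2.2 Setting

In each round $t\in[T]$, the adversary reveals $x_t$, the forecaster randomly chooses $p_t\in[0,1]$, and a label $y_t\in\{0,1\}$ is revealed. The adversary may use the entire past, but not the forecaster's coins in the current round. Let
$$S(p)=\{t:p_t=p\},\qquad n(p)=|S(p)|,\qquad B_p=\sum_{t\in S(p)}(y_t-p)x_t .$$
Sums over $p$ range over the forecasts that were used.

### 2.3 Omniprediction

Let $\mathcal L$ be the losses $\ell(y,a)$ that are convex and $1$-Lipschitz in $a\in[-1,1]$. Let $k^\ell(p)$ be an action minimizing the expected loss when $y\sim\mathrm{Ber}(p)$.

**Definition 2.2** (Swap Omniprediction Regret).
$$s\mathcal O=\frac1T\sum_p\ \sup_{\ell\in\mathcal L,\,f\in\mathcal F}\ \sum_{t\in S(p)}\big[\ell(y_t,k^\ell(p))-\ell(y_t,f(x_t))\big].$$

### 2.4 Multicalibration

**Definition 2.3** (Swap Multicalibration Errors).
$$\overline{sK}_1=\frac1T\sum_p\|B_p\|,\qquad \overline{sK}_2=\frac1T\sum_p\frac{\|B_p\|^2}{n(p)}.$$

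These are the errors of [GJRR24]. They dominate the non-swap errors, and $\overline{sK}_1\le(\overline{sK}_2)^{1/2}$ by Cauchy–Schwarz.

## 3 Oracle-efficient $L_2$-Swap-Multicalibration Beyond $T^{-2/3}$

The forecaster picks a surrogate mean $\mu_t$ and then converts it into a forecast $p_t$. Accordingly, $B_p=U_p+V_p$, where
$$U_p=\sum_{t\in S(p)}(y_t-\mu_t)x_t,\qquad V_p=\sum_{t\in S(p)}(\mu_t-p)x_t .$$
The construction has three parts.

1. We turn the oracle into a gambler whose winnings bound $\|U_p\|^2/n(p)$ (Section 3.1).
2. We give a deterministic rounding procedure that keeps the $V_p$ small for every sequence of means (Section 3.2).
3. We choose the means so that the gamblers win almost nothing (Section 3.3).

Proofs omitted here are in Appendix A.

### 3.1 Online Oracles and Gamblers

**Definition 3.1** (Oracle). Let $r$ be nonnegative, nondecreasing and concave. An *oracle with parameter $r$* is a deterministic online algorithm that sees $x_t$, outputs $q_t\in[-1,1]$, and then sees $z_t\in[-1,1]$. It must satisfy one of the following guarantees for all sequences and all $n$.

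(a) *Regression:* $\sum_{t\le n}(q_t-z_t)^2\le\sum_{t\le n}(\lambda f(x_t)-z_t)^2+r(n)$ for all $f\in\mathcal F$ and $|\lambda|\le1$.

(b) *Agnostic learning:* $\sum_{t\le n}f(x_t)z_t\le\sum_{t\le n}q_tz_t+\sqrt{n\,r(n)}$ for all $f\in\mathcal F$.

Type (b) is the oracle of [HLSS25]. For $\mathcal F_{\rm lin}$, online gradient descent [Zin03] is of type (b) with $r=O(1)$ in every dimension.

**Remark 3.1.** Type (a) is the oracle of [GJRR24], whose classes are closed under affine maps, except that we allow real labels. An oracle for labels $\pm1$ suffices. Round the past labels independently and without bias, and output the expected prediction. Regret is affine in each label and convex in each prediction, so the bound is preserved. The expectation can be estimated by sampling, at polynomial cost.

**Lemma 3.1.** *An oracle with parameter $r$ yields an online algorithm, the gambler, whose outputs $g_t\in[-1,1]$ satisfy, for every $n\ge1$,*
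$$\frac1{2n}\Big\|\sum_{t\le n}z_tx_t\Big\|^2\le\sum_{t\le n}(2g_tz_t-g_t^2)+r(n)+4\ln(en).$$

### 3.2 Rounding with Debts

Rounding $\mu$ down to $p$ leaves a positive debt at $p$. A later mean below $p$ can cancel it. The debt is therefore dangerous only if no later mean is smaller, and the symmetric statement holds for rounding up. The next lemma chooses directions so that few debts are dangerous.

In a sequence $j_1,\dots,j_s$, call $t$ *low* if $j_u\ge j_t$ for all $u>t$, and *high* if $j_u\le j_t$ for all $u>t$. For an integer $k\ge32$, put
$$\theta_k=\log_2\big(1+2(12/13)^{k-1}\big)<\tfrac14 .$$

**Lemma 3.2.** *For all integers $k\ge32$ and $h\ge0$, a deterministic online rule assigns a weight $w_t>0$ to each arriving term $j_t\in[2^h]$, in $O(h+1)$ operations, with the following property. If $s$ terms have arrived and no value has occurred more than $b$ times, then*
$$\max\Big\{\sum_{t\text{ low}}w_t,\ \sum_{t\text{ high}}\frac1{w_t}\Big\}\le(2^{\theta_kh}b)^{1/k}s^{1-1/k}.$$

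Define
$$\sigma_d=\max_{k\ge32}\frac{2(1-\theta_k)}{d+2k},\qquad \varepsilon_d=\frac{\sigma_d}{9+3\sigma_d}.\tag{2}$$
Taking $k=32$ gives $\varepsilon_d\ge1/(6d+387)$. Taking $k=32+\lceil13\ln(d+1)\rceil$ gives $\theta_k=O(1/d)$, and hence $\varepsilon_d=\frac2{9d}-O(d^{-2}\log d)$. For the rest of this section, $k$ attains the maximum in (2).

We assume the forecaster can evaluate a pseudometric $\mathrm{dist}(x,x')\ge\|x-x'\|$ whose packing numbers satisfy (1). For a $1$-Lipschitz class on a bounded subset of $\mathbb R^d$, Euclidean distance will do.

Fix $m=2^{h_0}\le T$, and set $b=\lceil T/m\rceil$ and $\eta=Am^{-\sigma_d/2}$. The *color* of a context is the first stored center within distance $\eta$ of it. If there is none, the context is stored as a new center. By (1), the number of colors is $K\le m^{\sigma_dd/2}\le m$.

Dyadic intervals of level $h$ have length $2^{-h}$. They are open on the right, except that the last one contains $1$. For each color $c$ and interval $I$ we keep two balances, initially zero. The balance $D^+(c,I)$ is attached to the left endpoint of $I$, and $D^-(c,I)$ to the right endpoint. We also keep one copy of the rule of Lemma 3.2 for each color and level.

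> **Algorithm 1: $\mathrm{Round}(x,\mu)$.** Let $c$ be the color of $x$.
>
> 1. *Repay.* Look for a balance of color $c$ that is at least $1$ and is either a $D^+$ attached to some $p\ge\mu$ or a $D^-$ attached to some $p\le\mu$. If one exists, take the first, subtract $|\mu-p|$ from it, and return $p$.
> 2. *Borrow.* Otherwise, consider the intervals containing $\mu$ at levels $h_0,\dots,2h_0-1$. Let $I$ be the longest one used in fewer than $b$ earlier borrowing rounds, counting all colors. If there is none, let $I$ be the interval of level $2h_0$ containing $\mu$.
> 3. Submit $I$ to the rule for color $c$ and the level of $I$, and obtain a weight $w$. If $w\ge1$, return the left endpoint $p$ and add $\mu-p$ to $D^+(c,I)$. Otherwise return the right endpoint $p$ and add $p-\mu$ to $D^-(c,I)$.

**Lemma 3.3.** *On every input sequence, Algorithm 1 uses at most $3m$ forecast values, and*
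$$\frac1T\sum_p\frac{\|V_p\|^2}{n(p)}=O\Big(\frac mT+\frac{A^2}{m^{2+\sigma_d}}\Big).$$

*Proof.* An interval of level greater than $h_0$ is used only after its parent has been used $b$ times. At most $T/b\le m$ intervals are used that often. So at most $3m$ intervals are used, and they have at most $2m+1$ endpoints.

Balances stay nonnegative, since a repayment is at most $1$. Let $E_p$ be the sum of the final balances attached to $p$. A borrowing round adds at most $1/m$ to a balance, and repayments never exceed borrowings. Hence
$$E_p\le \frac{n(p)}m,\qquad\sum_{t\in S(p)}|\mu_t-p|\le\frac{2n(p)}m .$$
Within one color, the sum of $\mu_t-p$ over $S(p)$ equals that color's $D^+$ balances at $p$ minus its $D^-$ balances at $p$. Replacing each context by its center therefore gives $\|V_p\|\le E_p+2\eta\,n(p)/m$. Consequently,
$$\sum_p\frac{\|V_p\|^2}{n(p)}\le\frac2m\sum_pE_p+\frac{8\eta^2T}{m^2}.\tag{3}$$

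Fix a balance $D^+(c,I)$ of level $h<2h_0$. Consider the last round in which an interval to the left of $I$ was submitted to the rule for $(c,h)$. No repayment was available in that round, so the balance was below $1$. If there is no such round, we start from the initial balance $0$. Every later addition is at most $2^{-h}$ and comes from a low term with $w\ge1$. Symmetrically, $D^-(c,I)$ is at most $1$ plus additions from high terms with $1/w>1$.

Let $s_{c,h}$ be the number of terms submitted to the rule for $(c,h)$. At most $6Km$ balances are ever used, and level $2h_0$ receives at most $T/m^2$ in total. By Lemma 3.2,
$$\sum_pE_p\le6Km+\frac T{m^2}+2\sum_{h=h_0}^{2h_0-1}2^{-h}(2^{\theta_kh}b)^{1/k}\sum_cs_{c,h}^{1-1/k}.$$
We have $\sum_cs_{c,h}^{1-1/k}\le K^{1/k}T^{1-1/k}$ and $b\le2T/m$. The resulting series in $h$ is geometric with ratio below $0.51$. So the last term is
$$O\Big(\frac Tm\,(Km^{\theta_k-1})^{1/k}\Big)=O\big(Tm^{-1-\sigma_d}\big),$$
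where we used $K\le m^{\sigma_dd/2}$ and $\sigma_d(d/2+k)=1-\theta_k$. Substitute into (3), and use $K\le m$, $\sigma_d\le1$ and $\eta^2=A^2m^{-\sigma_d}$. ∎

### 3.3 From Rounding to $L_2$-Swap-Multicalibration

We keep one gambler for each forecast value, created when it is first needed.

> **Algorithm 2: the forecaster.** In round $t$, let $G(\mu)$ be the output on $x_t$ of the gambler for the value that $\mathrm{Round}(x_t,\mu)$ would return. Evaluating $G$ changes no state.
>
> 1. If $G(0)\le0$, set $\mu_t=0$. Otherwise, if $G(1)\ge0$, set $\mu_t=1$.
> 2. Otherwise, find by bisection consecutive multiples $\mu'<\mu''$ of $1/T$ with $G(\mu')>0\ge G(\mu'')$. Draw $\mu_t\in\{\mu',\mu''\}$ so that $\mathbb E\,G(\mu_t)=0$.
> 3. Forecast $p_t=\mathrm{Round}(x_t,\mu_t)$. On seeing $y_t$, update the gambler for $p_t$ with context $x_t$ and label $z_t=y_t-\mu_t$.

**Theorem 3.1.** *Suppose $\mathcal F$ has an oracle with parameter $r$, and $\mathrm{dist}$ satisfies (1). Let $T\ge2$. Against any adversary, with probability at least $1-\rho$, Algorithm 2 achieves*
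$$\overline{sK}_2=O\Big(\frac{m\,(r(T/m)+\ln T)+\ln(1/\rho)}T+\frac{A^2}{m^{2+\sigma_d}}\Big),$$
*with an absolute implied constant. Each round uses $O(\log T)$ oracle predictions, one oracle update, at most $m$ distance evaluations, and $\mathrm{poly}(T)$ further operations.*

*Proof.* Let $g_t=G(\mu_t)$, and condition on the past, $x_t$ and $y_t$. In Step 1 we have $g_tz_t\le0$. In Step 2 we have $\mathbb E[g_tz_t]=\mathbb E[g_t(\mu'-\mu_t)]\le1/T$.

Put $\zeta_t=g_tz_t/2\in[-\frac12,\frac12]$. Then
$$\exp(\zeta_t-g_t^2/4)\le\exp(\zeta_t-\zeta_t^2)\le1+\zeta_t .$$
It follows that $\mathbb E\exp\sum_t(\zeta_t-g_t^2/4)\le(1+\frac1{2T})^T\le e^{1/2}$. By Markov's inequality, with probability at least $1-\rho$,
$$\sum_t(2g_tz_t-g_t^2)\le2+4\ln(1/\rho).$$
Sum Lemma 3.1 over the at most $3m$ gamblers. Since $r$ is nonnegative, nondecreasing and concave,
$$\sum_p\frac{\|U_p\|^2}{2n(p)}\le2+4\ln(1/\rho)+3m\big(r(T/m)+4\ln(eT)\big).$$
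Conclude with Lemma 3.3 and $\|B_p\|^2\le2\|U_p\|^2+2\|V_p\|^2$. The operation counts follow from the descriptions of the two algorithms. ∎

**Corollary 3.1.** *Let $m$ be the largest power of two not exceeding $T^{1/(3+\sigma_d)}$. With probability at least $1-\rho$,*
$$\overline{sK}_2=O\Big((A^2+r(T)+\ln T)\,T^{-2/3-\varepsilon_d}+\frac{\ln(1/\rho)}T\Big).$$
*For $\mathcal F_{\rm lin}$ on the unit ball of $\mathbb R^d$, we have $A=4$ and $r=O(1)$, and the running time is $\mathrm{poly}(d,T)$.*

## 4 Online Swap Multicalibration and Online Swap Omniprediction

The following equivalence is essentially due to [GKR23] and [GJRR24]. Appendix B proves the form we use.

**Lemma 4.1.** *On every transcript, $\overline{sK}_1\le s\mathcal O\le4\,\overline{sK}_1$.*

Together with Corollary 3.1 and $\overline{sK}_1\le(\overline{sK}_2)^{1/2}$, this gives the omniprediction rate.

**Corollary 4.1.** *In the setting of Corollary 3.1, with probability at least $1-\rho$, both $\overline{sK}_1$ and $s\mathcal O$ are*
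$$O\Big(\sqrt{A^2+r(T)+\ln T}\;T^{-1/3-\varepsilon_d/2}+\sqrt{\ln(1/\rho)/T}\Big).$$

## 5 Tightness of Our Results: A Characterization and the Optimal Constant

A rate is *attainable* if, for every $T$, some forecaster achieves it in expectation against all adversaries.

**Theorem 5.1.** *Suppose $\mathcal F$ has an oracle with $r(n)\le n^{o(1)}$. The following are equivalent.*

1. *$\mathcal F$ has finite dimension.*
2. *$\overline{sK}_2=O(T^{-2/3-\epsilon})$ is attainable for some $\epsilon>0$.*
3. *$\overline{sK}_1=O(T^{-1/3-\epsilon})$ is attainable for some $\epsilon>0$.*
4. *$s\mathcal O=O(T^{-1/3-\epsilon})$ is attainable for some $\epsilon>0$.*

*Each of 2–4 implies 1 even without an oracle.*

### 5.1 Two Hard Configurations

Let $\nu_i=\frac14+\frac i{2m}$ for $i\in[m]$. Our adversaries fix the contexts and the means $\mu_t\in\{\nu_1,\dots,\nu_m\}$ in advance, and draw independent labels $y_t\sim\mathrm{Ber}(\mu_t)$. Write $\xi_t=y_t-\mu_t$.

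Let $X$ be a sum of $m^2$ of the $\xi_t$ with a common mean $\nu$, and let $v=\nu(1-\nu)\ge3/16$. Then $\mathbb EX^2=m^2v$ and $\mathbb EX^4=3m^4v^2+m^2v(1-6v)\le3m^4v^2$. By Hölder's inequality,
$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge m/4.\tag{4}$$

**Lemma 5.1.** *Let $R$ be a fixed set of $m^3$ rounds in which each mean $\nu_i$ occurs $m^2$ times. Put*
$$C=\mathbb E\sum_p\Big|\sum_{t\in R\cap S(p)}(y_t-p)\Big|,\qquad\Delta=\mathbb E\sum_{t\in R}|p_t-\mu_t| .$$
*Every forecaster has $C+\Delta\ge m^2/128$.*

*Proof.* Partition $[0,1]$ into cells $J_i$ according to the nearest $\nu_i$. By the triangle inequality,
$$C+\Delta\ge\sum_i\mathbb E\Big|\sum_{t\in R:\,p_t\in J_i}\xi_t\Big|.$$
Let $Y_i=\sum_{t\in R}(\mathbf 1[p_t\in J_i]-\mathbf 1[\mu_t=\nu_i])\xi_t$, a sum of martingale differences. A round contributes to at most two of the $Y_i$, and only if $|p_t-\mu_t|\ge1/(4m)$. Thus $\sum_i\mathbb EY_i^2\le2m\Delta$, and so $\sum_i\mathbb E|Y_i|\le m\sqrt{2\Delta}$.

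By (4), $C+\Delta\ge m^2/4-m\sqrt{2\Delta}$. This is at least $m^2/8$ whenever $\Delta\le m^2/128$. ∎

**Definition 5.1.** Let $0<\gamma\le1$. Contexts $x^1,\dots,x^m$ form

- a *ladder* with margin $\gamma$ if, for each $0\le a\le m$, some test $g_a$ has $g_a(x^i)\ge\gamma$ for $i>a$ and $g_a(x^i)\le-\gamma$ for $i\le a$;
- a *spike system* with margin $\gamma$ if, for each $i$, some test $g_i$ has $g_i(x^i)=\gamma$ and $|g_i(x^j)|\le m^{-3}$ for $j\ne i$.

In a ladder one can always take $g_0=1$ and $g_m=-1$.

**Lemma 5.2.** *Let $T=m^3$, and present each $x^i$ exactly $m^2$ times with mean $\nu_i$. Every forecaster has*
$$\mathbb E\,\overline{sK}_1\ge\frac\gamma{256m}\ \text{ on a ladder},\qquad\mathbb E\,\overline{sK}_1\ge\frac\gamma{64m\ln(m+1)}-\frac1{m^3}\ \text{ on a spike system}.$$

*Proof.* *Ladders.* Test level set $p$ with $g_{a(p)}$, where $a(p)=|\{i:\nu_i\le p\}|$. This gives
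$$T\,\mathbb E\,\overline{sK}_1\ge\mathbb E\sum_tg_{a(p_t)}(x_t)(\mu_t-p_t)\ge\gamma\Delta.\tag{5}$$
The constant test gives $T\,\mathbb E\,\overline{sK}_1\ge C$. Average the two bounds and apply Lemma 5.1.

*Spike systems.* Let $R_i$ be the rounds with mean $\nu_i$, and define
$$b_{p,i}=\sum_{t\in R_i\cap S(p)}(y_t-p),\qquad\omega_i(p)=\frac1{1+m|p-\nu_i|},\qquad Z_i=\sum_p\omega_i(p)|b_{p,i}| .$$
The test $g_i$ shows that $\|B_p\|+n(p)/T\ge\gamma|b_{p,i}|$. Also, $\sum_i\omega_i(p)\le2\sum_{j=0}^{m-1}(1+j/2)^{-1}\le4\ln(m+1)$. Therefore
$$T\,\overline{sK}_1+1\ge\frac\gamma{4\ln(m+1)}\sum_iZ_i .$$
It remains to show that $\mathbb EZ_i\ge m/16$.

Let $\Delta_i=\mathbb E\sum_{t\in R_i}\omega_i(p_t)|p_t-\nu_i|$. Using $|b_{p,i}|\ge\mathrm{sign}(\nu_i-p)\,b_{p,i}$ gives $\mathbb EZ_i\ge\Delta_i$. On the other hand, with all sums over $t\in R_i$,
$$Z_i\ge\Big|\sum\omega_i(p_t)(y_t-p_t)\Big|\ge\Big|\sum\xi_t\Big|-\Big|\sum(1-\omega_i(p_t))\xi_t\Big|-\sum\omega_i(p_t)|p_t-\nu_i| .$$
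Since $(1-\omega_i(p))^2\le1-\omega_i(p)=m\,\omega_i(p)|p-\nu_i|$, the middle term has second moment at most $m\Delta_i/4$. By (4),
$$\mathbb EZ_i\ge m/4-\tfrac12\sqrt{m\Delta_i}-\Delta_i .$$
This is at least $m/16$ whenever $\Delta_i\le m/16$. ∎

### 5.2 Finite Dimension Is Necessary

For an integer $k\ge3$, call $\mathcal F$ *$k$-tame* if the following holds. For every $c>0$ and all sufficiently large $m$, there is neither a ladder nor a spike system of length $m$ with margin $cm^{-4/k}$. We will show that tame classes have finite dimension.

We first need long ladders in a fixed Euclidean space. The construction, given in Appendix C, is modeled on self-similar vertical curves in the Heisenberg group.

**Lemma 5.3.** *For integers $b\ge2$ and $h\ge1$, there are points $u_1,\dots,u_{b^h}\in[-1,1]^{b+1}$ and affine functions $\Lambda_1,\dots,\Lambda_{b^h}$, with all coefficients and constant terms in $[-1,1]$, such that*
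$$\Lambda_a(u_i)\ge100^{-h}/4\ \text{ for }i>a,\qquad\Lambda_a(u_i)\le-100^{-h}/4\ \text{ for }i\le a .$$

The absence of ladders now implies that a few functions can distinguish only a few contexts.

**Lemma 5.4.** *If $\mathcal F$ is $k$-tame, there are $D,\tau_0>0$ with the following property. For all $0<\tau\le\tau_0$, all $L\ge1$, and any at most $L$ functions in $\mathcal F$, the set $\mathcal X$ splits into at most $(L/\tau)^D$ parts, on each of which each of these functions varies by at most $\tau$.*

*Proof.* Pad the list to $f_1,\dots,f_L$ and put $\lambda=2L/\tau$. Let $S$ be a finite set of contexts, any two of which differ by more than $\tau/2$ under some $f_j$. It suffices to prove $|S|\le\lambda^{O_k(1)}$ for large $\lambda$, because a maximal such $S$ gives the partition.

Put $b=2\cdot100^k$ and $n=b+1$. Let $h$ be the least integer with $2^h\ge2(4\lambda)^n$, and let $s=100^{-h}/(8n)$. Then $s^{-n}\le\lambda^{O_k(1)}$. Suppose that $|S|\ge s^{-n}$.

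*Projection.* Define $\Phi:\mathcal X\to[-1,1]^n$ by $\Phi_i(x)=\frac1L\sum_jR_{ij}f_j(x)$, with the $R_{ij}$ independent and uniform on $[-1,1]$. Each $\Phi_i$ is a test. For distinct $x,x'\in S$, the differences $\Phi_i(x)-\Phi_i(x')$ are independent and have densities at most $\lambda/2$.

Tile $[-1,1]^n$ by cubes of side $s$. Two independent uniform elements of $S$ land in the same cube with probability at most $1/|S|+(s\lambda)^n\le2(s\lambda)^n$. Fix a choice of $R$ for which this bound holds. By Cauchy–Schwarz, $\Phi(S)$ meets at least $\frac12(s\lambda)^{-n}$ cubes. Their union $W$ has volume at least $\frac12\lambda^{-n}$.

*Translation.* Shift the points of Lemma 5.3 by a uniform $z\in[-2,2]^n$. Each lands in $W$ with probability at least $\frac12(4\lambda)^{-n}\ge2^{-h}$. So for some $z$, at least $m=(b/2)^h=100^{kh}$ of them do.

For $m$ of these points, choose contexts $x^i\in S$ with $\|\Phi(x^i)-z-u_i\|_\infty\le s$. Then $\Lambda_a(\Phi(x^i)-z)$ is within $ns=100^{-h}/8$ of $\Lambda_a(u_i)$. The functions $\Lambda_a(\Phi(\cdot)-z)/(3n+1)$ are tests. So the chosen contexts form a ladder of length $m$ with margin $m^{-1/k}/(24n+8)$. For large $\lambda$ this contradicts tameness. ∎

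**Lemma 5.5.** *Every $k$-tame class has finite dimension.*

*Proof.* Suppose not, and take $D$ from Lemma 5.4. For a large integer $q$, put
$$m=q^k,\qquad n=4kq,\qquad\tau=(nm)^{-3},\qquad P=\tau^{-5D},\qquad L=\lceil P^k/\tau\rceil .$$
The quantity $(L/\tau)^D$ is at most a fixed power of $q$. Since the dimension is infinite, there are arbitrarily large $q$ with $N(1/q)>(L/\tau)^D$. We build a spike system for each such $q$.

*Step 1: a nearly triangular matrix.* We choose triples $(x_j,x_j',f_j)$ for $j=1,\dots,L$ in order. Apply Lemma 5.4 to $f_1,\dots,f_{j-1}$. By pigeonhole, some part contains two contexts $x_j,x_j'$ at distance greater than $1/q$. Let $f_j\in\mathcal F$ witness this. The matrix $M_{jl}=f_j(x_l)-f_j(x_l')$ then satisfies
$$|M_{jj}|>1/q,\qquad|M_{jl}|\le\tau\ \text{ for }j<l,\qquad|M_{jl}|\le2\ \text{ for all }j,l .$$

*Step 2: clustering.* Say that $j$ *distinguishes* $l$ from $l'$ if $|f_j(x_l)-f_j(x_{l'})|>\tau$ or $|f_j(x'_l)-f_j(x'_{l'})|>\tau$. For each nonempty $Y\subseteq[L]$, fix a maximal set of *representatives* in $Y$, any two of which are distinguished by more than a $\tau$ fraction of the $j\in Y$.

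Suppose there are $Q\ge2$ representatives. By a union bound, a random sample of $\lceil2\tau^{-1}\ln Q\rceil$ indices from $Y$ distinguishes all pairs of them with positive probability. Apply Lemma 5.4 to the sampled functions. Different representatives $l$ place $(x_l,x_l')$ in different ordered pairs of parts, so $Q\le(4\tau^{-2}\ln Q)^{2D}$. For small $\tau$, this gives $Q\le P$.

By maximality, $Y$ can therefore be partitioned into at most $P$ classes so that each $l\in Y$ is distinguished from its class representative by at most a $\tau$ fraction of $Y$. Fix such a partition for every $Y$.

*Step 3: a random tree.* Take a $q$-ary tree of depth $k$, which has $m$ leaves. Label the root with $[L]$. Each child of a node labeled $Y$ independently receives the class of a uniform element of $Y$, together with that class's representative. At each leaf, draw $n$ independent uniform indices from its label.

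Given a node's label, every index drawn below the node is uniform on that label. Moreover, the subtrees of different children are independent. We consider two kinds of bad event.

- Two draws at one leaf coincide. The possible leaf labels partition $[L]$ into at most $P^k$ sets, each chosen with probability proportional to its size. So a given pair of draws coincides with probability at most $P^k/L\le\tau$.
- Draws $j$ and $l$ lie at different leaves, and $j$ distinguishes $l$ from $c$. Here $c$ is the representative at the child of their lowest common ancestor that leads to $l$. Given the ancestor's label, $j$ is uniform on it and independent of $(l,c)$. So this event also has probability at most $\tau$.

Since $(nm)^2\tau<1$, we can fix an outcome with no bad event.

*Step 4: one spike for each leaf.* Fix a leaf, and let $J$ be its set of $n$ distinct draws. The children of its proper ancestors carry at most $kq$ representatives $c$. These give at most $2kq=n/2$ contexts $x_c,x_c'$. Let $V$ be the space of $\alpha\in\mathbb R^J$ for which $\sum_j\alpha_jf_j$ vanishes at all these contexts. Then $\dim V\ge n/2$.

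Let $M^0$ be the $J\times J$ submatrix of $M$ with the entries $j<l$ replaced by zero. It is triangular, so $|\det M^0|\ge q^{-n}$. Its singular values $s_1\ge\dots\ge s_n$ are at most $2n$. Hence $q^{-n}\le(2n)^{n/2}s_{n/2+1}^{n/2}$, which gives $s_{n/2+1}\ge1/(2nq^2)$.

The span of the first $n/2+1$ left singular vectors meets $V$ nontrivially. So some unit vector $\alpha\in V$ has $\|\alpha^\top M^0\|_2\ge1/(2nq^2)$. The function $g=n^{-1/2}\sum_{j\in J}\alpha_jf_j$ is a test, and for some $l\in J$,
$$|g(x_l)-g(x_l')|\ge\frac1{2n^2q^2}-\tau\ge\frac1{4n^2q^2}.$$
Thus $|g|\ge\gamma:=1/(8n^2q^2)$ at one of $x_l,x_l'$. Assign that context to the leaf.

Now let $l'$ be drawn at another leaf. By Step 3, there is one of the representatives $c$ above from which no $j\in J$ distinguishes $l'$. Since $g$ vanishes at $x_c$ and $x_c'$, we get $|g(x_{l'})|,|g(x'_{l'})|\le\tau\le m^{-3}$.

After multiplying each test by a scalar in $[-1,1]$, the $m$ assigned contexts form a spike system with margin $\gamma=m^{-4/k}/(128k^2)$. This contradicts tameness. ∎

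*Proof of Theorem 5.1.* Corollary 3.1, with $\mathrm{dist}(x,x')=\|x-x'\|$ and $\rho=1/T$, shows that 1 implies 2. Cauchy–Schwarz and Jensen's inequality show that 2 implies 3. By Lemma 4.1, 3 and 4 are equivalent.

Assume 3, and choose $k\ge3$ with $4/k<3\epsilon$. At $T=m^3$ the attainable error is $O(m^{-1-3\epsilon})$. By Lemma 5.2, the class is $k$-tame. Lemma 5.5 then gives 1. ∎

### 5.3 The Constant $2/9$ Is Optimal

**Theorem 5.2.** *Fix an integer $d\ge1$. For infinitely many $T$ there is a class of dimension $d$, with $A=4$, on which every forecaster has*
$$\mathbb E\,s\mathcal O\ge\mathbb E\,\overline{sK}_1=\Omega\Big(\frac{T^{-1/3-\delta_d}}{\log T}\Big),\qquad\mathbb E\,\overline{sK}_2=\Omega\Big(\frac{T^{-2/3-2\delta_d}}{\log^2T}\Big),\qquad\delta_d=\frac{d+6}{9d^2+6d}.$$
*The class can be $\mathcal F_{\rm lin}$ on a subset of a Euclidean unit ball. It can also be a class of $O(T)$ functions, which has a regression oracle with regret $O(\log T)$.*

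Both $\varepsilon_d$ and $2\delta_d$ equal $\frac2{9d}+O(d^{-2}\log d)$, so this proves Theorem 1.4.

*Proof.* Let $q\ge2$ be a power of two, and put
$$m=q^d=2^h,\qquad K=q^2,\qquad T=Km^3,\qquad\eta_1=q^{-2/d},\qquad\eta_0=\eta_1/q .$$
Take orthonormal vectors $e_I$ indexed by the dyadic blocks $I$ of $[m]$, and let $\phi_i=(h+1)^{-1/2}\sum_{I\ni i}e_I$. For $1\le a<m$, the set $[m]$ splits into $h+1$ dyadic blocks, each contained in $\{i\le a\}$ or in $\{i>a\}$. The normalized signed sum $\psi_a$ of their basis vectors satisfies $\langle\psi_a,\phi_i\rangle=\pm1/(h+1)$, with the plus sign exactly when $i>a$.

The contexts are
$$x^{i,c}=\tfrac12(\eta_0\phi_i,\ \eta_1e_c),\qquad i\in[m],\ c\in[K],$$
where $(e_c)$ is the standard basis of $\mathbb R^K$. The first class is $\mathcal F_{\rm lin}$ on these contexts.

For the second class, let $H$ be a $K\times K$ Hadamard matrix. Take the constant $1$, the functions $\langle(\psi_a,0),\cdot\rangle$, the functions $x^{i,c}\mapsto\frac12\eta_1H_{lc}$ for $l\in[K]$, and their negatives. Exponential weights over the functions $\lambda f$, with $\lambda$ a multiple of $1/T$, has regression regret $O(\log T)$ up to time $T$.

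In either class, all distances are at most $\eta_1$, and contexts with the same $c$ are within $\eta_0$ of each other. Since $K=\eta_1^{-d}$ and $mK=\eta_0^{-d}$, condition (1) holds.

Present each $x^{i,c}$ exactly $m^2$ times with mean $\nu_i$. Let $C_c$ and $\Delta_c$ be the quantities of Lemma 5.1 for the rounds with second index $c$. The argument for (5) gives
$$T\,\mathbb E\,\overline{sK}_1\ge\frac{\eta_0}{2(h+1)}\sum_c\Delta_c .$$
Let $Z_p\in\mathbb R^K$ list, for each $c$, the sum of $y_t-p$ over the rounds of $S(p)$ with second index $c$. Since $\|HZ_p\|_\infty\ge\|Z_p\|_2$, both classes satisfy
$$\|B_p\|\ge\tfrac12\eta_1\|Z_p\|_2\ge\tfrac12\eta_0\|Z_p\|_1 .$$
Hence $T\,\mathbb E\,\overline{sK}_1\ge\frac12\eta_0\sum_cC_c$. Averaging the two bounds and applying Lemma 5.1,
$$\mathbb E\,\overline{sK}_1\ge\frac{\eta_0}{512(h+1)m}.$$
Finally, $T=q^{3d+2}$, so $\eta_0/m=q^{-(d+1+2/d)}=T^{-1/3-\delta_d}$. The other two bounds follow from Lemma 4.1 and from $\mathbb E\,\overline{sK}_2\ge(\mathbb E\,\overline{sK}_1)^2$. ∎

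## 6 Discussion and Conclusion

For classes with low-regret oracles, the dimension of the context space decides whether the exponents $2/3$ and $1/3$ can be improved. Three questions remain open.

First, our bounds on the minimax exponent differ by $O(d^{-2}\log d)$, and are far apart for small $d$. Second, the contexts in Theorem 5.2 have dimension $d$ but lie in a larger Euclidean space. We do not know the optimal exponent for linear functions on the ball of $\mathbb R^d$ itself. Third, our forecaster evaluates distances between contexts, and we do not know whether the regression oracle alone suffices.

## A Missing Details from Section 3

*Proof of Lemma 3.1.* For an oracle of type (a), output $g_t=q_t$. Given $f$, take $\lambda=\frac1n\sum_tf(x_t)z_t\in[-1,1]$. Then
$$n\lambda^2\le\sum_t\big(2\lambda f(x_t)z_t-\lambda^2f(x_t)^2\big)\le\sum_t(2g_tz_t-g_t^2)+r(n).$$
Take the supremum over $f$.

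For type (b), let $v_t$ be the average of $q_sz_s$ over $s<t$, with $v_1=0$. Output $g_t=v_tq_t$. Expanding the update of the average gives
$$tv_{t+1}^2-(t-1)v_t^2=2v_tq_tz_t-v_t^2+\frac{(q_tz_t-v_t)^2}t\le2g_tz_t-g_t^2+\frac4t .$$
Summing over $t$ yields $\frac1n(\sum_tq_tz_t)^2\le\sum_t(2g_tz_t-g_t^2)+4\ln(en)$. Since $\mathcal F$ is closed under negation, $\|\sum_tz_tx_t\|^2\le2(\sum_tq_tz_t)^2+2n\,r(n)$. The claim follows. ∎

*Proof of Lemma 3.2.* Write $\beta=1-1/k$ and $\varphi=(1+\sqrt5)/2$. We repeatedly use Hölder's inequality in the form
$$\sum_ic_iu_i^\beta\le\Big(\sum_ic_i^k\Big)^{1/k}\Big(\sum_iu_i\Big)^\beta.\tag{6}$$
We induct on $h$. For $h=0$, all weights are $1$, and $s\le b$ implies $s\le b^{1/k}s^\beta$.

*The rule.* For $h\ge1$, split $[2^h]$ into a left half and a right half. Time is divided into cycles of two phases. In each phase, the terms of each half go to a fresh copy of the rule for $h-1$. A cycle that begins after $t$ terms runs as follows.

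- *Phase 1* returns the copies' weights unchanged. The first half to receive at least $\max(1,t/2)$ terms in this phase is the *leader*. The phase ends just before the next term in the other half. Let $M$ and $u$ be the final counts of the leader and of the other half.
- *Phase 2* lasts for $M-u$ terms. It divides the copies' weights by $\varphi$ if the left half led, and multiplies them by $\varphi$ otherwise.

We have $u<M$ and $u\le t/2$. A complete cycle has length $2M\ge t$. Copies are created on demand, so each term costs $O(h+1)$ operations.

We bound the sum over low terms. The argument for high terms is its mirror image. A low term is also low within its own copy. So, in units of $(2^{\theta_k(h-1)}b)^{1/k}$, a copy with $v$ terms and multiplier $c$ contributes at most $cv^\beta$. We must show that the total is at most $2^{\theta_k/k}s^\beta$.

*One cycle.* Suppose Phase 2 has begun and has received $v_0$ left terms and $v_1$ right terms. Let $\ell=M+u+v_0+v_1$ be the current length of the cycle, and put
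$$a_0=2^{-\beta}(1+2\varphi^k)^{1/k}=\tfrac\varphi2(4+2\varphi^{-k})^{1/k}\le0.845 .$$
If the left half led, Phase 1 ended with a left term, so none of its right terms is low. The cycle then contributes at most
$$M^\beta+\varphi^{-1}(v_0^\beta+v_1^\beta).\tag{7}$$
If the right half led, Phase 2 began with a left term, so again no right term of Phase 1 is low. Since $u+v_0+v_1\le\ell/2$, inequality (6) bounds the contribution by
$$u^\beta+\varphi(v_0^\beta+v_1^\beta)\le a_0\ell^\beta.\tag{8}$$
For a complete cycle, (7) is at most $(1+2^{1/k}/\varphi)M^\beta\le2^{1/k}\varphi M^\beta\le a_0\ell^\beta$ as well.

*All complete cycles.* Let $a=23/26$. Since $2^\beta-1\ge0.957$, we have $a_0\le a(2^\beta-1)$. By concavity and $\ell\ge t$,
$$(2^\beta-1)\ell^\beta\le(t+\ell)^\beta-t^\beta .$$
Telescoping, complete cycles of total length $t$ contribute at most $at^\beta$.

*The last, unfinished cycle.* Suppose it begins after $t$ terms and is in Phase 1, with counts $u\le u'$. Then $u\le t/2$, so $at+u\le\frac{12}{13}(t+u)$. Applying (6) twice, the total is at most
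$$at^\beta+u^\beta+u'^\beta\le2^{1/k}(at+u)^\beta+u'^\beta\le\big(2(12/13)^{k-1}+1\big)^{1/k}s^\beta=2^{\theta_k/k}s^\beta .$$
If it is in Phase 2, then (6), (7) and (8) bound the total by
$$\max\{a^k+1+2\varphi^{-k},\ a^k+a_0^k\}^{1/k}s^\beta .$$
Each of $a^k$, $a_0^k$ and $2\varphi^{-k}$ is at most $(12/13)^{k-1}$. So this is also at most $2^{\theta_k/k}s^\beta$. ∎

## B Missing Details from Section 4

*Proof of Lemma 4.1.* Write $B_p(f)=\sum_{t\in S(p)}f(x_t)(y_t-p)$.

For the upper bound, fix $p$ and $\ell$, and let $a=k^\ell(p)$. By optimality, there are subgradients $s_y\in[-1,1]$ of $\ell(y,\cdot)$ at $a$ such that $\bar s=(1-p)s_0+ps_1$ satisfies $\bar s\,(a-a')\le0$ for every action $a'$. Since $s_y=\bar s+(s_1-s_0)(y-p)$,
$$\ell(y,a)-\ell(y,f(x))\le s_y\,(a-f(x))\le(s_1-s_0)(y-p)(a-f(x)).$$
The sum over $S(p)$ is at most $2(|B_p(1)|+|B_p(f)|)\le4\|B_p\|$.

For the lower bound, use $\ell(y,a)=1+(v-y)a/(1+|v-p|)$, which lies in $\mathcal L$. Its best response to $p$ is $-1$ if $v>p$, and $1$ if $v<p$. Let $v\downarrow p$ if $B_p(1)\ge0$, and let $v\uparrow p$ otherwise. The regret to $f$ on $S(p)$ tends to $|B_p(1)|+B_p(f)$. Its supremum over $f$ is at least $\|B_p\|$. ∎

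## C Missing Details from Section 5

*Proof of Lemma 5.3.* Index the points by words in $[b]^h$, ordered lexicographically. Write $\chi(c,c')=\mathrm{sign}(c'-c)$, with $\mathrm{sign}(0)=0$. For words $v,w$, define
$$\Gamma(v,w)=\sum_{i,j=1}^h10^{-i-j}\Big(\chi(v_i,w_j)-\mathbf 1[i<j]\,\chi(w_i,w_j)-\mathbf 1[i>j]\,\chi(v_i,v_j)\Big).$$
Let $u_w$ have the $b$ coordinates $\sum_{j:\,w_j=c}10^{-j}$, for $c\in[b]$, and the last coordinate $\sum_{i<j}10^{-i-j}\chi(w_i,w_j)$. For fixed $v$, the quantity $\Gamma(v,w)$ is an affine function of $u_w$. Its coefficients lie in $[-1,1]$, and its constant term has magnitude at most $1/81$.

Every summand of $\Gamma(v,v)$ vanishes. If $v$ and $w$ first differ at position $l$, every summand with $\min(i,j)<l$ vanishes. The summand $i=j=l$ equals $100^{-l}\chi(v_l,w_l)$. The remaining summands have total magnitude at most
$$2\cdot100^{-l}\big((10/9)^2-1\big)<100^{-l}/2 .$$
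Thus $\Gamma(v,w)\ge100^{-h}/2$ for $w>v$, and $\Gamma(v,w)\le0$ for $w\le v$. Let $\Lambda_v$ be the affine function above minus $100^{-h}/4$. ∎
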